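# Global convergence and dimension-free complexity of a Newton-HSS method for holomorphic systems with positive-definite Jacobian matrices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Newton-HSS method is posed for a complex differentiable map $F$ with positive-definite Jacobian matrices on a convex domain of $\mathbb C^n$. The convergence theorems of Guo and Duff also require a Lipschitz constant, together with a small initial residual or bounded iterates. We show that a Newton-HSS method with complex shifts needs none of these.

On a ball, the method either reaches the residual $\varepsilon$ or proves that no root lies at relative depth $\tau$ or more. It takes $O(\ln^2(2M/(\varepsilon\tau)))$ Newton steps, where $M\ge\varepsilon$ measures $F$ and the Hermitian part of $F'$ at the centre. On any convex domain containing a root, it converges from every starting point. If the curvatures of the boundary lie between two fixed positive constants, the number of Newton steps is polylogarithmic in $M/\varepsilon$ and in the inverse distance from the root to the boundary. This bound involves neither $n$ nor a condition number. Convexity alone does not give such a bound: on a convex domain with flat parts, in high dimension, every deterministic method needs a power of $1/\varepsilon$ evaluations.

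KEY WORDS: systems of nonlinear equations; Newton-HSS method; holomorphic maps; semilocal convergence; global convergence; complexity

## 1. INTRODUCTION

We study the system of nonlinear equations

$$F(x)=0,\qquad F:\mathscr D\subset\mathbb C^n\to\mathbb C^n, \tag{1}$$

where $\mathscr D$ is open and convex, and the complex $n\times n$ Jacobian matrix $F'(x)$ exists and has a positive-definite Hermitian part $H(x)$ throughout $\mathscr D$. Bai and Guo [1] solve such systems by an inexact Newton method [2] whose inner solver is the Hermitian/skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [3].

The HSS iteration converges for every positive-definite linear system. The nonlinear theory asks for much more. The semilocal theorem of Guo and Duff [4] assumes that $F'$ has a Lipschitz constant $L$ and that

$$L\,\|F'(x_0)^{-1}\|^2\,\|F(x_0)\|\le\frac{1-\eta}{2(1+\eta^2)}, \tag{2}$$

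where $\eta$ bounds the forcing terms. Their global theorems use backtracking [5], assume that the iterates remain bounded, and do not bound the number of steps. Later variants, such as [6], are analysed along the same lines. This leaves a basic question. Do the hypotheses under (1) suffice to find a root from an arbitrary starting point, and at what cost?

Other theories give partial answers. Solodov and Svaiter [7] prove global convergence of a Newton method for monotone maps defined on all of $\mathbb R^n$. Dimension-free bounds for monotone problems are polynomial in $1/\varepsilon$ and in a Lipschitz constant [8]. For example, Antonakopoulos and Wright [9] obtain $O(\varepsilon^{-1/4}\ln(1/\varepsilon))$ when $F''$ is Lipschitz. Cutting-plane methods are logarithmic in $1/\varepsilon$ but polynomial in $n$ [10]. Smale's estimates for analytic maps [11] need no Lipschitz constant, but they need a good starting point.

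Closest to our analysis are the path-following theory of Nesterov and Nemirovskii for monotone operators [12, Chapter 7] and the theory of quasi-self-concordant minimization [13, 14]. The first requires the operator to be compatible with a barrier. The second gives bounds polynomial in a stability constant of the Hessian. In (1), the analogous constant is the inverse distance to $\partial\mathscr D$.

We use the fact that the map in (1) is holomorphic, so that $H$ controls the variation of the whole Jacobian. We prove three results.

1. On a ball, the sufficient condition (2) can be replaced by a test that succeeds whenever a root lies at a prescribed depth in the ball. Its cost is the square of a logarithm (Theorem 3.4).
2. On every convex domain containing a root, the resulting method converges globally (Theorem 4.1). On smooth strongly convex domains the number of steps is polylogarithmic, also in the inverse distance from the root to the boundary (Theorem 4.2).
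3. Without strong convexity, no deterministic method has such a dimension-free bound (Theorem 5.2).

Positive definiteness is required on the complex domain; it is not enough that it hold at real points. Our bounds count outer steps. The number of inner HSS iterations still depends on the conditioning of the Hermitian part.

The method follows the solution $x(\lambda)$ of $F(x)+\lambda x=0$ through complex values of $\lambda$. Such resolvents of holomorphic maps are treated in [15], and continuation in a complex parameter is classical for polynomial equations [16]. The difficulty here is that we impose no boundary condition on $F$, so $x(\lambda)$ may leave the domain arbitrarily close to the real axis. Our main tool is that $\operatorname{Re}\lambda\,(1-\|x(\lambda)\|^2)$ is subharmonic. This limits how long the path can be obstructed on both sides.

## 2. PRELIMINARIES

We write $\langle u,v\rangle=v^*u$. Unmarked norms are Euclidean, and $\|v\|_Q^2=\langle Qv,v\rangle$. The open ball with centre $c$ and radius $\rho$ is $\mathscr B(c,\rho)$. The letter $C$ denotes absolute constants, which we have not tried to optimize.

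**Assumption 2.1.** The set $\mathscr D\subset\mathbb C^n$ is open and convex, $F:\mathscr D\to\mathbb C^n$ is holomorphic, and $H(x)=\frac12(F'(x)+F'(x)^*)$ is positive definite for all $x\in\mathscr D$.

Integration along a segment gives

$$\operatorname{Re}\langle F(x)-F(z),x-z\rangle>0\qquad(x,z\in\mathscr D,\ x\ne z), \tag{3}$$

so there is at most one root.

The convection–diffusion system $\overline Au+h^2e^u=0$ of [4] satisfies Assumption 2.1 on $\{u:|\operatorname{Im}u_j|<\pi/2\text{ for all }j\}$, for every Reynolds number. Another example, on the unit ball, is

$$F(x)=Ax-f-\sum_j\ln(1-\langle x,u_j\rangle)\,u_j,$$

with $A$ positive definite and $\|u_j\|=1$. Its Jacobian is unbounded.

Let $J=Q+S$, where $Q$ is Hermitian positive definite and $S$ is skew-Hermitian. We solve $Jd=f$ as follows.

**Algorithm HSS** [3]

1. Choose $\alpha>0$ and set $d_0=0$.
2. For $\ell=0,1,\dots$, until the residual meets the given tolerance, solve
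$$(\alpha I+Q)d_{\ell+1/2}=(\alpha I-S)d_\ell+f,\qquad(\alpha I+S)d_{\ell+1}=(\alpha I-Q)d_{\ell+1/2}+f.$$

By [3, Theorem 2.2], the spectral radius of this iteration is at most $\max|\alpha-t|/(\alpha+t)<1$, where $t$ runs over the eigenvalues of $Q$. Hence every positive tolerance is met in finitely many iterations.

The next lemma is the matrix form of Carathéodory's coefficient inequality [17].

**Lemma 2.1.** Let Assumption 2.1 hold and let $0<\omega<1$. If $x+\zeta d\in\mathscr D$ for all complex $\zeta$ with $|\zeta|<1/\omega$, then

$$\|H(x)^{-1/2}\big(F'(x+d)-F'(x)\big)H(x)^{-1/2}\|\le\frac{2\omega}{1-\omega}.$$

*Proof.* On the unit disc put
$$P(\zeta)=H(x)^{-1/2}F'(x+\zeta d/\omega)H(x)^{-1/2}=\sum_kP_k\zeta^k.$$
Its Hermitian part $W(\zeta)$ is positive definite and has mean $I$ on every circle $|\zeta|=t<1$. For $k\ge1$,
$$t^kP_k=\frac1\pi\int_0^{2\pi}W(te^{i\phi})e^{-ik\phi}\,d\phi.$$
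Since $|\langle Wu,v\rangle|\le\frac12(\langle Wu,u\rangle+\langle Wv,v\rangle)$, we obtain $\|P_k\|\le2$. Summing the series at $\zeta=\omega$ proves the lemma. □

In particular, if $\mathscr B(0,1)\subset\mathscr D$, then

$$\|H(x)\|\le\frac{1+\|x\|}{1-\|x\|}\|H(0)\|\le\frac{4\|H(0)\|}{1-\|x\|^2}\qquad(\|x\|<1). \tag{4}$$

## 3. SEMILOCAL CONVERGENCE OF THE NEWTON-HSS METHOD WITH COMPLEX SHIFTS

We work on a ball $\mathscr B(c,\rho)\subset\mathscr D$. After replacing $F(x)$ by $F(c+\rho x)$, we may take it to be $\mathscr B=\mathscr B(0,1)$.

A *pair* $(x,\lambda)$ consists of $x\in\mathscr B$ and $\lambda=a+ib$ with $a>0$. For a pair, define

$$J=F'(x)+\lambda I,\qquad Q=H(x)+aI,\qquad y=1-\|x\|^2,\qquad m=\langle J^{-1}x,x\rangle,$$

$$r=\Big(\frac1a+\frac{|m|}{y}\Big)^{-1},\qquad\chi=\frac{\|F(x)+\lambda x\|_{Q^{-1}}}{\sqrt{yr}}.$$

The pair is *centred* if $\chi\le1/200$. The number $r$ will control how far $\lambda$ may move.

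The matrix $Q$ is the Hermitian part of $J$. Hence, with $p=J^{-1}x$ and $q=(J^*)^{-1}x$,

$$\|J^{-1}w\|_Q\le\|w\|_{Q^{-1}},\qquad\|p\|_Q^2=\|q\|_Q^2=\operatorname{Re}m\le|m|\le y/r. \tag{5}$$

Moreover $\|J^{-1}\|\le1/a$, so $|m|\le(1-y)/a$ and

$$ay\le r\le a. \tag{6}$$

One *Newton-HSS step* consists of one evaluation of $F$ and $F'$ and two inexact solves with $J$.

**Algorithm STEP.** Let a pair $(x,\lambda)$ and $\theta>0$ be given.

1. Apply Algorithm HSS to find $\tilde p$ with $\|J\tilde p-x\|\le y/2$. Set
$$\tilde r=\Big(\frac3{2a}+\frac{|\langle\tilde p,x\rangle|}{y}\Big)^{-1}.$$
2. Choose an increment $\Delta\in\mathbb C$. Apply Algorithm HSS to find $d$ with
$$\|Jd+F(x)+(\lambda+\Delta)x\|\le\theta^2\sqrt{ay\tilde r}.$$
3. Return $(x+d,\lambda+\Delta)$.

Since $|\langle\tilde p,x\rangle-m|\le y/(2a)$, we have

$$r/2\le\tilde r\le r. \tag{7}$$

Put $\theta_0=1/200$ and $\theta_{j+1}=7\theta_j^2$. To *refine* a pair means to apply Algorithm STEP with $\Delta=0$ and $\theta=\theta_0,\theta_1,\dots$ in turn.

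**Algorithm NHSSC** (*the Newton-HSS method with complex shifts*). Let $\varepsilon>0$ and $\tau\in(0,1)$ be given. If $\|F(0)\|\le\varepsilon$, return $0$ with outcome (a).

1. Set $\sigma=\varepsilon\tau/16$, $a_0=200\|F(0)\|$ and $h=a_0/2$. Store the pair $(0,a_0)$.
2. Repeat:

   2.1. Let $(\bar x,\bar a)$ be the stored pair. While $h>\bar a/2$, halve $h$.

   2.2. For each sign in turn, start from the stored pair and move $\lambda$ along the polygon
   $$\bar a\ \to\ \bar a-h/2\pm ih/2\ \to\ \bar a-h.$$
   Use Algorithm STEP with $\theta=1/100$. Advance by arc length $\tilde r/200$, or to the endpoint if that is nearer. At each new pair apply the first of these rules whose condition holds:
   - (i) if $ay+|b|\le\sigma$, go to Step 3;
   - (ii) if $10\tilde r<|b|$, abandon this polygon;
   - (iii) if the endpoint has been reached, store the pair and go to Step 2.1.

   2.3. If both polygons have been abandoned, halve $h$.
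3. If $a\le\varepsilon/4$, refine the current pair until $\|F(x)\|\le\varepsilon$, and return $x$ with outcome (a). Otherwise make $j$ refinement steps, where $j$ is the first index with $\theta_j\le\tau/16$, and return $x$ with outcome (b).

We first analyse a single step. A subscript $+$ marks quantities at the new pair.

**Lemma 3.1.** Let Assumption 2.1 hold. If $\chi+|\Delta|/r\le\theta\le1/100$, then Algorithm STEP returns a pair, and

$$\|d\|\le1.01\,\theta,\qquad|\ln(y_+/y)|\le3\theta,\qquad|\ln(r_+/r)|\le15\theta,\qquad\chi_+\le7\theta^2.$$

*Proof.* Put $E=F(x)+\lambda x$, $s=Jd+E+\Delta x$ and $\theta'=\theta+\theta^2\le1.01\theta$. Then $\|s\|_{Q^{-1}}\le\theta^2\sqrt{yr}$, and
$$d=J^{-1}(s-E)-\Delta p,\qquad\langle d,x\rangle=\langle s-E,q\rangle-\Delta m.$$
By (5) and (6),

$$\|d\|_Q\le\theta'\sqrt{yr},\qquad\|d\|\le\theta'\sqrt y,\qquad|\langle d,x\rangle|\le\theta'y. \tag{8}$$

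Hence $|y_+-y|\le2.04\,\theta y$. Also $|\Delta|\le\theta a$. Thus the output is a pair, and the first two estimates hold.

For $|\zeta|\le1/(3\theta')$, (8) gives $\|x+\zeta d\|^2\le\|x\|^2+\frac23y+\frac19y<1$. Lemma 2.1 and $Q\succeq H(x)$ therefore yield, for $0\le t\le1$,

$$\|Q^{-1/2}(F'(x+td)-F'(x))Q^{-1/2}\|\le7\theta t,\qquad\|Q^{-1/2}(J_+-J)Q^{-1/2}\|\le8\theta. \tag{9}$$

Next we estimate $m_+$. Put $g=\sqrt{y/r}$. Then $\|p\|_Q\le g$, $\|q\|_Q\le g$ and $\|d\|_{Q^{-1}}\le\|d\|_Q/a\le\theta'g$. From $J(p_+-p)=d-(J_+-J)p_+$ we get
$$\|p_+-p\|_Q\le\|J(p_+-p)\|_{Q^{-1}}\le\theta'g+8\theta\|p_+\|_Q.$$
It follows that $\|p_+\|_Q\le1.1g$, and the right-hand side is at most $9.81\,\theta g$. Consequently,
$$|m_+-m|=|\langle J(p_+-p),q\rangle+\langle p_+,d\rangle|\le11\theta\,y/r.$$
Together with the bounds on $y_+$ and $\Delta$, this gives
$$\frac{1-11\theta}{1+3\theta}\le\frac r{r_+}\le\frac{1+11\theta}{1-3\theta},$$
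which implies the third estimate.

Finally,
$$E_+=\big[F(x+d)-F(x)-F'(x)d\big]+\Delta d+s.$$
By (8) and (9),
$$\|E_+\|_{Q^{-1}}\le(3.5\theta+\theta)\|d\|_Q+\theta^2\sqrt{yr}\le5.6\,\theta^2\sqrt{yr}.$$
We have $Q_+\succeq(1-8\theta)Q$ by (9), and $y_+r_+\ge e^{-18\theta}yr$. Hence
$$\chi_+\le5.6\,(1-8\theta)^{-1/2}e^{9\theta}\theta^2\le7\theta^2.\qquad\square$$

The initial pair has $y=1$ and $r=a_0$, so it is centred. By Lemma 3.1 and (7), every pair in Algorithm NHSSC is centred.

Now define
$$U=\{\lambda:\operatorname{Re}\lambda>0\text{ and }F(x)+\lambda x=0\text{ for some }x\in\mathscr B\}.$$
By (3), the solution $x(\lambda)$ is unique. By the implicit function theorem, $U$ is open and $x(\lambda)$ is holomorphic, with $x'(\lambda)=-p$.

Refine a centred pair, and let $x_j$ be the point after $j$ steps. Lemma 3.1 gives $\chi_j\le\theta_j$. Since $\sum_j\theta_j<1/190$, the points $x_j$ converge inside $\mathscr B$. Therefore $\lambda\in U$ and

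$$\|x_j-x(\lambda)\|\le2\theta_j,\qquad\hat y/y,\ \hat r/r\in[1/1.1,\ 1.1], \tag{10}$$

where $\hat y$ and $\hat r$ belong to the exact pair $(x(\lambda),\lambda)$.

**Lemma 3.2.** Let Assumption 2.1 hold. Put $\mu(\lambda)=a(1-\|x(\lambda)\|^2)$ on $U$, and $\mu=0$ elsewhere. Then:

1. $\mu$ is continuous on $\mathbb C$ and subharmonic in $U$;
2. if $\lambda\in U$ and $t\ge0$, then $\lambda+t\in U$ and $\mu(\lambda+t)\ge\mu(\lambda)$;
3. every centred pair satisfies $\operatorname{dist}(\lambda,\mathbb C\setminus U)<5\tilde r$.

*Proof.* Suppose that $\lambda_k\in U$, $\lambda_k\to\lambda$, and $\mu(\lambda_k)$ stays bounded away from zero. Then $\operatorname{Re}\lambda>0$, and a subsequence of $x(\lambda_k)$ converges inside $\mathscr B$. Thus $\lambda\in U$. This proves continuity.

For $Y=1-\|x(\lambda)\|^2$ we have
$$Y_a=2\operatorname{Re}m=2\|p\|_Q^2,\qquad Y_{aa}+Y_{bb}=-4\|p\|^2.$$
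Hence

$$\mu_{aa}+\mu_{bb}=4\|p\|_Q^2-4a\|p\|^2=4\langle H(x(\lambda))p,p\rangle\ge0. \tag{11}$$

Also $\mu_a>0$ in $U$. Since $\mu$ vanishes on $\partial U$, a ray that starts in $U$ and runs to the right cannot leave $U$. This proves the first two assertions.

Let $t=\operatorname{dist}(\lambda,\mathbb C\setminus U)$, so that $t\le a$, and let $\hat x=x(\lambda)$. If $\hat x\ne0$, the function
$$\zeta\mapsto\langle x(\lambda+t\zeta),\hat x\rangle/\|\hat x\|$$
maps the unit disc into itself. The Schwarz–Pick lemma gives $t|\hat m|\le\hat y$, where $\hat m$ belongs to the exact pair. This also holds if $\hat x=0$. Thus $t\le2\hat r\le4.4\tilde r$ by (7) and (10). □

For real $a\in U$, let $I(a)$ be the connected component of $\{b\in\mathbb R:a+ib\in U\}$ that contains $0$, and put
$$\Phi(a)=\sup_{b\in I(a)}\mu(a+ib).$$
By Lemma 3.2, both $I(a)$ and $\Phi(a)$ are nondecreasing in $a$. Clearly $\mu(a)\le\Phi(a)\le a$.

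**Lemma 3.3.** Let Assumption 2.1 hold. If $w>0$, $a_1-w$ is a real point of $U$, and $I(a_1)\subset[-w,w]$, then $\Phi(a_1-w)\le0.7\,\Phi(a_1)$.

*Proof.* Consider the rectangle $0\le a\le a_1$, $b\in\overline{I(a_1)}$. The function $\mu$ vanishes on its left side and, by Lemma 3.2(2), on its horizontal sides. On its right side, $\mu\le\Phi(a_1)$. The harmonic function
$$\psi(a+ib)=\Phi(a_1)\,e^{(a-a_1)/w}\,\frac{\cos(b/w)}{\cos1}$$
is positive on the rectangle. It dominates $\mu$ on the four sides and at the points outside $U$. By the maximum principle, $\mu\le\psi$ on the whole rectangle. The assertion follows from $I(a_1-w)\subset I(a_1)$ and $e^{-1}/\cos1<0.7$. □

We can now prove the semilocal theorem, which we state in the original coordinates.

**Theorem 3.4.** Let Assumption 2.1 hold, with $\mathscr B(c,\rho)\subset\mathscr D$, $0<\varepsilon<\|F(c)\|$ and $0<\tau<1$. Algorithm NHSSC evaluates $F$ only in $\mathscr B(c,\rho)$, and it stops after at most

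$$C\ln^2\frac{2\|F(c)\|}{\varepsilon\tau}+C\ln\ln\Big(3+\frac{\rho\|H(c)\|}{\varepsilon}\Big) \tag{12}$$

Newton-HSS steps. Its output $x\in\mathscr B(c,\rho)$ satisfies, according to the outcome:

(a) $\|F(x)\|\le\varepsilon$; or

(b) any root $x_*\in\mathscr D$ obeys

$$\|x-x_*\|^2\le\|c-x_*\|^2-\rho^2+\tau\rho\max\{\rho,\|c-x_*\|\}. \tag{13}$$

In particular, outcome (a) occurs whenever there is a root with $\|x_*-c\|\le(1-\tau)\rho$.

*Proof.* Take $c=0$ and $\rho=1$, and put $\Lambda=\ln(a_0/\sigma)$.

First, we show that each polygon costs at most $C\Lambda$ steps. Every step starts from a pair with $ay+|b|>\sigma$ and $10\tilde r\ge|b|$. Also $2\tilde r\ge ay$ by (6) and (7). Hence
$$\tilde r\ge\max\{|b|,\sigma\}/12.$$
Let $t$ be the arc length to the nearer endpoint of the polygon, so that $|b|=t/\sqrt2$. Every step except the last advances by at least $\max\{t,\sigma\}/3400$. On each leg there are therefore at most $C$ steps with $t\le\sigma$, and at most $C$ in each dyadic range of $t$ above $\sigma$. Since $h\le a_0$, the claim follows.

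Second, we show that $h$ takes at most $C\Lambda$ values. When a polygon is abandoned,
$$\sigma<ay+|b|\le2\tilde r+|b|<1.2|b|\le0.6h.$$
When $h$ is halved in Step 2.1, we have $h>\bar a/2>\sigma/2$. Thus $h>\sigma/4$ at all times. Since $h$ changes only by halving, the claim follows.

Third, we bound the number of completed polygons. Let $n_h$ be the number completed with a given value of $h$. If this value is the initial one, or was produced in Step 2.1, then $\bar a<4h$ at that time. In this case $n_h\le4$.

Otherwise the value was produced when both polygons with parameter $2h$, starting at some $\bar a$, were abandoned. At each point of abandonment, $\operatorname{Re}\lambda\ge\bar a-2h$ and $0<|b|\le h$. Lemma 3.2(3) gives a point outside $U$ within distance $|b|/2$ of $\lambda$. Hence there are two points outside $U$ with real parts at least $\bar a-3h$, one with imaginary part in $(0,2h)$ and one with imaginary part in $(-2h,0)$. By Lemma 3.2(2),
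$$I(a)\subset[-2h,2h]\qquad\text{for all real }a\in U\text{ with }a\le\bar a-3h.$$
By Lemma 3.3, after the first three completed polygons, every two further ones multiply $\Phi$ by at most $0.7$.

The value of $\Phi$ at the stored pair never increases, and it starts at no more than $a_0$. By (10) and rule (i), it always exceeds $\sigma/1.1$. Therefore
$$\sum_h\max\{n_h-4,0\}\le C\Lambda.$$
Together with the second claim, this shows that Step 2 tries at most $C\Lambda$ polygons. By the first claim, it ends after at most $C\Lambda^2$ steps, at a centred pair with $ay+|b|\le\sigma$.

Finally, we examine Step 3. Suppose that $a\le\varepsilon/4$. Then $|\lambda|\le\varepsilon/2$. After $j$ refinement steps, (4) and (6) give
$$\|F(x_j)+\lambda x_j\|^2\le\|Q_j\|\,\theta_j^2y_jr_j\le\theta_j^2\,(4\|H(0)\|+a)\,a.$$
Hence $\|F(x_j)\|\le\varepsilon$ as soon as $\theta_j^2\le\varepsilon/(4\|H(0)\|+\varepsilon)$. Since $7\theta_j=(7/200)^{2^j}$, the bound (12) follows.

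Suppose instead that $a>\varepsilon/4$. Let $\hat x=x(\lambda)$, and let $x_*\in\mathscr D$ be a root. From (3) and $F(\hat x)=-\lambda\hat x$,
$$0\le\operatorname{Re}\big(\lambda\langle\hat x,x_*-\hat x\rangle\big)\le\frac a2\big(\|x_*\|^2-1+\hat y-\|\hat x-x_*\|^2\big)+|b|\,\|x_*\|.$$
Since $a\hat y+2|b|\le2\sigma$ and $2\sigma/a<\tau/2$, we obtain
$$\|\hat x-x_*\|^2\le\|x_*\|^2-1+\frac\tau2\max\{1,\|x_*\|\}.$$
The output is reached in at most $C\Lambda$ refinement steps, and $\|x-\hat x\|\le\tau/8$ by (10). Replacing $\hat x$ by $x$ changes the left-hand side by at most $(\tau/8)(2+2\|x_*\|)$. This proves (13).

If $\|x_*\|\le1-\tau$, the right-hand side of (13) is negative, so outcome (b) is impossible. □

*Note.* Failure of (2) says nothing about the existence of a root, whereas outcome (b) excludes one from the smaller ball. The bound (12) contains no Lipschitz constant, no inverse Jacobian and no bound on the skew-Hermitian part.

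The detours cannot simply be omitted from the algorithm. For $n=1$ and $F(x)=(\delta+i)(x-1+\delta)$, we have $r=O(\delta+a^2)$ at the exact pairs with real $a\le1$. Steps of length $O(r)$ along the real axis would therefore number at least a constant times $\delta^{-1/2}$.

## 4. GLOBAL CONVERGENCE OF THE NEWTON-HSS METHOD WITH COMPLEX SHIFTS

Inequality (13) says that an unsuccessful ball produces a point nearer to the root. We therefore move the ball. Related devices in optimization are the moving balls of [18] and the ball oracles of [13].

Let
$$\mathscr K_\rho=\{c:\mathscr B(c,\rho)\subset\mathscr D\}.$$
This set is closed and convex. We assume that the Euclidean projection onto it is available. The projection does not involve $F$, and we do not count its cost.

**Algorithm GNHSSC** (*the global Newton-HSS method with complex shifts*). Let $x_0\in\mathscr D$, $\varepsilon>0$, $\rho>0$ and $\tau\in(0,1)$ be given.

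1. For $k=0,1,\dots$ do:

   1.1. Let $c_k$ be the projection of $x_k$ onto $\mathscr K_\rho$.

   1.2. Apply Algorithm NHSSC on $\mathscr B(c_k,\rho)$, and call its output $x_{k+1}$.

   1.3. Stop if the outcome is (a).

Below, $M\ge\varepsilon$ denotes a bound for $\|F(c_k)\|+\rho\|H(c_k)\|$. In both theorems the centres remain in a compact subset of $\mathscr D$, so $M$ is finite. By Theorem 3.4, each ball costs at most $C\ln^2(2M/(\varepsilon\tau))$ steps.

**Theorem 4.1.** Let Assumption 2.1 hold, and let $x_*\in\mathscr D$ be a root. For any $x_0\in\mathscr D$, choose $\rho$ with $\mathscr B(x_*,\rho)\subset\mathscr D$, choose $R\ge\max\{\rho,\|x_0-x_*\|\}$, and put $\tau=\rho/(2R)$. Then Algorithm GNHSSC returns $x\in\mathscr D$ with $\|F(x)\|\le\varepsilon$ after at most

$$C\Big(\frac R\rho\Big)^2\ln^2\frac{2MR}{\varepsilon\rho}$$

Newton-HSS steps. The output tends to $x_*$ as $\varepsilon\to0$.

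*Proof.* Since $x_*\in\mathscr K_\rho$, we have $\|c_k-x_*\|\le\|x_k-x_*\|$. By induction and (13), each outcome (b) gives
$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\rho^2/2.$$
There are therefore at most $2R^2/\rho^2$ such outcomes.

Let $\beta>0$ be the least eigenvalue of $H$ on $\overline{\mathscr B(x_*,\rho/2)}$. Integration along the segment from $x_*$ to $x$ gives
$$\|F(x)\|\ge\beta\min\{\|x-x_*\|,\rho/2\},$$
which proves the last assertion. □

*Remark.* The numbers $\rho$ and $R$ need not be known. For $j=1,2,\dots$, use $\rho=2^{-j}$ and $R=2^j$, and allow $2\cdot16^j+1$ balls, skipping $j$ if $\mathscr K_\rho$ is empty. Under Assumption 2.1, this procedure terminates whenever a root exists.

Theorem 4.1 is polynomial in the inverse distance from the root to the boundary. This dependence becomes polylogarithmic under the following geometric condition.

**Assumption 4.1.** The domain $\mathscr D$ is bounded, and there are constants $0<\rho\le R$ such that every $z\in\partial\mathscr D$ has a unit vector $\nu$ with

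$$\mathscr B(z-\rho\nu,\rho)\subset\mathscr D\subset\mathscr B(z-R\nu,R). \tag{14}$$

By Blaschke's rolling theorem [19], this holds if $\mathscr D$ is bounded and convex, with a $C^2$ boundary whose principal curvatures lie in $[1/R,1/\rho]$.

**Theorem 4.2.** Let Assumptions 2.1 and 4.1 hold, let $0<\delta\le\rho$, and suppose that there is a root $x_*$ with $\mathscr B(x_*,\delta)\subset\mathscr D$. Put $\tau=\delta/(32R)$. From every $x_0\in\mathscr D$, Algorithm GNHSSC returns $x\in\mathscr D$ with $\|F(x)\|\le\varepsilon$ after at most

$$C\Big(\frac R\rho\Big)^2\ln\frac{2R}{\delta}\;\ln^2\frac{2MR}{\varepsilon\delta} \tag{15}$$

Newton-HSS steps.

*Proof.* Put $X_k=\|x_k-x_*\|^2\le4R^2$ and $\kappa=\rho^2/(32R^2)$. We claim that

$$\|c_k-x_*\|^2-\rho^2\le(1-\kappa)X_k-\rho\delta/8. \tag{16}$$

Let $t=\operatorname{dist}(x_k,\partial\mathscr D)$. If $t\ge\rho$, then $c_k=x_k$, and (16) follows from $\kappa X_k+\rho\delta/8\le\rho^2/4$.

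If $t<\rho$, let $z$ be a boundary point nearest to $x_k$, with $\nu$ as in (14). The ball $\mathscr B(x_k,t)$ touches the outer ball of (14) at $z$, so $x_k=z-t\nu$. The point $z-\rho\nu$ belongs to $\mathscr K_\rho$, and no point of $\mathscr K_\rho$ is closer to $x_k$ than $\rho-t$. Hence $c_k=z-\rho\nu$.

The function
$$f(s)=\|z-s\nu-x_*\|^2-s^2$$
is affine in $s$, and the left-hand side of (16) is $f(\rho)$. We have
$$f(0)\ge0,\qquad f(t)=X_k-t^2,\qquad f(R)\le(R-\delta)^2-R^2\le-R\delta.$$
In particular, $f$ is decreasing. If $t\ge\rho/2$, then $f(\rho)\le X_k-\rho^2/4$, and (16) follows as before. If $t<\rho/2$, then $\omega=(\rho-t)/(R-t)$ lies in $[\rho/(2R),1]$, and
$$f(\rho)=(1-\omega)f(t)+\omega f(R)\le\Big(1-\frac\rho{2R}\Big)X_k-\frac{\rho\delta}2.$$
This proves (16) in all cases.

The last term of (13) is at most $2\tau\rho R=\rho\delta/16$. Thus each outcome (b) gives
$$0\le X_{k+1}\le(1-\kappa)X_k-\rho\delta/16.$$
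If outcome (b) occurs at index $k$, then $\rho\delta/16\le X_k\le4R^2e^{-\kappa k}$. Hence $k\le64(R/\rho)^2\ln(8R/\delta)$. Multiplication by the cost of one ball proves (15). □

## 5. LOWER BOUNDS

In this section, a *deterministic method* knows $\mathscr D$, evaluates $F$ and $F'$ at points chosen from its earlier answers, and returns a point of $\mathscr D$. All other computation is free.

We use the resisting oracle of Nemirovsky and Yudin [20], with a chain of differences of the kind used in [21] for real convex functions. The additional step is to make the Jacobian positive definite on a complex domain. Write $z=(t,x)\in\mathbb C\times\mathbb C^{n-1}$, and put

$$\mathscr T=\{(t,x):2\operatorname{Re}t>\|\operatorname{Im}x\|^2\}.$$

**Lemma 5.1.** Let $N\ge1$, $n\ge3N+1$ and $0<\delta\le1$. Consider a deterministic method that makes fewer than $N$ evaluations and returns $z\in\mathscr T$. There is a polynomial map $F$ of degree at most three such that:

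1. Assumption 2.1 holds on $\mathscr T$;
2. $F$ has a real root $z_*=(\delta,x_*)$ with $\|x_*\|^2\le200\,\delta N^5$;
3. the output satisfies $\|F(z)\|\ge3\delta^{3/2}$.

*Proof.* Let $u_1,\dots,u_N\in\mathbb R^{n-1}$ be orthonormal vectors, to be chosen later. Put $u_{N+1}=0$ and $p_k=u_k-u_{k+1}$. Define
$$\gamma=N\sqrt{200\delta},\qquad w_0=1,\qquad w_k=w_{k-1}-\frac{N+1-k}{N^2}\in[0,1],$$
$$x_*=\gamma\sum_{k=1}^N(N+1-k)u_k.$$
The number $s=\|x_*\|$ does not depend on the vectors $u_k$, and $s^2\le200\,\delta N^5$. Set
$$G(x)=\frac1{200}\Big(\sum_{k=1}^Nw_k(p_k^Tx)^3p_k-\gamma^3u_1\Big),$$
$$F(t,x)=\Big(9(t-\delta)-\tfrac12(x^Tx-s^2),\ \ tx+G(x)\Big).$$
Since $p_k^Tx_*=\gamma$, the coefficient of $u_k$ in $\delta x_*+G(x_*)$ is
$$\delta\gamma(N+1-k)+\gamma^3(w_k-w_{k-1})/200=0.$$
Thus $F(z_*)=0$.

Put $\eta=\operatorname{Im}x$. We have $\operatorname{Re}\big((p_k^Tx)^2\big)\ge-2\|\eta\|^2$ and $\sum_k|p_k^Tv|^2\le4\|v\|^2$. Hence
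$$\operatorname{Re}\langle G'(x)v,v\rangle\ge-\tfrac18\|\eta\|^2\|v\|^2.$$
In the Hermitian form of $F'$ at a vector $(\xi,v)$, the mixed terms add up to $\operatorname{Re}\big(\bar\xi(\bar x-x)^Tv\big)$. Their modulus is at most
$$2|\xi|\,\|\eta\|\,\|v\|\le8|\xi|^2+\tfrac18\|\eta\|^2\|v\|^2.$$
Therefore, on $\mathscr T$,

$$\operatorname{Re}\langle F'(t,x)(\xi,v),(\xi,v)\rangle\ge|\xi|^2+\tfrac12(\operatorname{Re}t)\|v\|^2. \tag{17}$$

This proves the first two assertions.

We may assume that the method evaluates at $z_1,\dots,z_{N-1}$ and returns $z_N$. When $z_j=(t_j,x_j)$ is named, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the real and imaginary parts of $x_1,\dots,x_j$. This is possible because $n-1\ge3N$.

With this choice, $p_k^Tx_j=0$ for all $k\ge j$. Hence $F(z_j)$ and $F'(z_j)$ depend only on $u_1,\dots,u_j$, and the answers are consistent with the final map. At the output, $u_N^Tx_N=0$, so $\|z_N-z_*\|\ge\gamma$. The mean of $\operatorname{Re}t$ on the segment from $z_*$ to $z_N$ is at least $\delta/2$. Integrating (17) gives
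$$\|F(z_N)\|\ge\delta\gamma/4\ge3\delta^{3/2}.\qquad\square$$

Let $\mathscr D_0$ be the union of the unit balls centred at the points $(1,x)$ with $x\in\mathbb R^{n-1}$ and $\|x\|\le1$. This domain is convex and has diameter $4$. It satisfies the first inclusion of (14) with $\rho=1$, but its boundary has flat parts.

**Theorem 5.2.** Let $0<\delta\le1/200$, $N=\lfloor(200\delta)^{-1/5}\rfloor$ and $n\ge3N+1$. Consider the maps that satisfy Assumption 2.1 on $\mathscr D_0$, have $\|F\|+\|F'\|\le C$ there for a suitable absolute constant $C$, and have a root at distance at least $\delta$ from $\partial\mathscr D_0$. A deterministic method that reaches the residual $\varepsilon=\delta^{3/2}$ for all these maps needs at least

$$N=\big\lfloor200^{-1/5}\varepsilon^{-2/15}\big\rfloor$$

evaluations in the worst case.

*Proof.* On $\mathscr D_0$ we have $|t-1|^2+\|\operatorname{Im}x\|^2<1$, so $\mathscr D_0\subset\mathscr T$. In Lemma 5.1 we now have $\gamma\le s\le1$, and
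$$\mathscr B(z_*,\delta)\subset\mathscr B((1,x_*),1)\subset\mathscr D_0.$$
On $\mathscr D_0$ we also have $|t|\le2$, $\|x\|\le2$ and $\|G'(x)\|\le0.12\|x\|^2$, while $\|G(0)\|\le1/200$. Thus $F$ and $F'$ are bounded by an absolute constant, and Lemma 5.1 applies. □

*Note.* Some power of $R/\rho$ must appear in (15). Apply Lemma 5.1 with $\delta=1/2$ on the ellipsoid
$$|t-1|^2+\|\operatorname{Im}x\|^2+\frac{\|\operatorname{Re}x\|^2}{400N^5}<1.$$
The root is at distance at least $1/4$ from the boundary, and $R$, $1/\rho$ and $M$ are polynomial in $N$. Nevertheless, $N$ evaluations are needed for $\varepsilon=1$.

Even on a ball, no uniform bound of order $\ln\ln(1/\varepsilon)$ is possible.

**Theorem 5.3.** Let $N\ge1$ and $n=N(N+1)$. For every deterministic method that makes fewer than $N$ evaluations, there is a map satisfying Assumption 2.1 on $\mathscr B(0,1)$, with $\|H(0)\|=1$ and a root of norm $1/2$, for which the output satisfies

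$$\|F(x)\|\ge(32N)^{-N}\|F(0)\|.$$

*Proof.* Split $x$ into blocks $x^{(1)},\dots,x^{(N)}\in\mathbb C^{N+1}$. Put $\gamma=1/(2\sqrt N)$ and $\kappa=\gamma^2/4$. For unit vectors $u_k$, set $\zeta_0=1$ and $\zeta_k=\langle x^{(k)},u_k\rangle/\gamma$, and define
$$F^{(k)}(x)=\kappa^{k-1}\big(x^{(k)}-\gamma\zeta_{k-1}^2u_k\big).$$
The root has blocks $\gamma u_k$, and $\|F(0)\|=\gamma$. For $v\ne0$ and $\beta_k=\kappa^{(k-1)/2}\|v^{(k)}\|$, we have on the unit ball
$$\operatorname{Re}\langle F'(x)v,v\rangle\ge\sum_{k=1}^N\beta_k^2-\sum_{k=2}^N\beta_{k-1}\beta_k>0.$$

Count the output as the $N$th point. When the $j$th point is named, choose $u_j$ orthogonal to the $j$th blocks of the first $j$ points. As before, the $j$th answer depends only on $u_1,\dots,u_j$, and $\zeta_N=0$ at the output.

At the output put $e=\max_k|\zeta_k-\zeta_{k-1}^2|$. Then $1-|\zeta_k|\le2(1-|\zeta_{k-1}|)+e$, so $1\le(2^N-1)e$. Hence
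$$\|F(x)\|\ge\kappa^{N-1}\gamma e\ge(32N)^{-N}\gamma.\qquad\square$$

## 6. CONCLUSIONS

For holomorphic systems on a convex domain, positive definiteness of the Jacobian and the existence of a root suffice for global convergence of a Newton-HSS method with complex shifts. The worst-case number of outer steps in high dimension depends on the shape of the domain. It is polylogarithmic on balls and on domains satisfying (14) with bounded $R/\rho$. On the convex domain $\mathscr D_0$, it is at least a power of $1/\varepsilon$ for every deterministic method.

We have not determined the exact order on the ball. For a root in the inner half of the ball, Theorems 3.4 and 5.3 place it between $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ and $\ln^2(1/\varepsilon)$. The analysis assumes exact arithmetic apart from the inexact inner solves, its step sizes are conservative, and we have made no numerical tests.

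## REFERENCES

1. Bai Z-Z, Guo X-P. On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices. *Journal of Computational Mathematics* 2010; **28**:235–260.
2. Dembo RS, Eisenstat SC, Steihaug T. Inexact Newton methods. *SIAM Journal on Numerical Analysis* 1982; **19**:400–408.
3. Bai Z-Z, Golub GH, Ng MK. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM Journal on Matrix Analysis and Applications* 2003; **24**:603–626.
4. Guo X-P, Duff IS. Semilocal and global convergence of the Newton-HSS method for systems of nonlinear equations. *Numerical Linear Algebra with Applications* 2010; DOI: 10.1002/nla.713.
5. Eisenstat SC, Walker HF. Globally convergent inexact Newton methods. *SIAM Journal on Optimization* 1994; **4**:393–422.
6. Li Y, Guo X-P. Multi-step modified Newton-HSS methods for systems of nonlinear equations with positive definite Jacobian matrices. *Numerical Algorithms* 2017; DOI: 10.1007/s11075-016-0196-6.
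7. Solodov MV, Svaiter BF. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Fukushima M, Qi L (eds). Kluwer: Dordrecht, 1999; 355–369.
8. Monteiro RDC, Svaiter BF. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM Journal on Optimization* 2012; **22**:914–935.
9. Antonakopoulos K, Wright SJ. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213, 2026.
10. Lüthi H-J. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research* 1985; **10**:515–522.
11. Smale S. Newton's method estimates from data at one point. In *The Merging of Disciplines*. Springer: New York, 1986; 185–196.
12. Nesterov Y, Nemirovskii A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM: Philadelphia, 1994.
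13. Carmon Y, Jambulapati A, Jiang Q, Jin Y, Lee YT, Sidford A, Tian K. Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems* 2020; **33**.
14. Doikov N. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
15. Reich S, Shoikhet D. *Nonlinear Semigroups, Fixed Points, and Geometry of Domains in Banach Spaces*. Imperial College Press: London, 2005.
16. Kim M-H, Sutherland S. Polynomial root-finding algorithms and branched covers. *SIAM Journal on Computing* 1994; **23**:415–436.
17. Duren PL. *Univalent Functions*. Springer: New York, 1983.
18. Auslender A, Shefi R, Teboulle M. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM Journal on Optimization* 2010; **20**:3232–3259.
19. Schneider R. *Convex Bodies: The Brunn–Minkowski Theory* (2nd edn). Cambridge University Press: Cambridge, 2014.
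20. Nemirovsky AS, Yudin DB. *Problem Complexity and Method Efficiency in Optimization*. Wiley: New York, 1983.
21. Arjevani Y, Shamir O, Shiff R. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming* 2019; **178**:327–360.
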